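# Beyond $(L_0,L_1)$-Smoothness: Adaptive SGD on Polynomials and the Degree-Four Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for adaptive SGD beyond uniform smoothness usually bound the Hessian by a function of the gradient norm. The polynomial $(xy-1)^2$ violates every such bound, and so does unregularized matrix factorization. We determine the degrees for which AdaGrad-Norm finds approximate stationary points of *every* polynomial that is bounded below. The threshold is four.

On every such quartic, under affine variance and with arbitrary hyperparameters, the smallest gradient norm tends to zero. At a moving average of the iterates, its square decays at the dimension-free rate $\widetilde{\mathcal O}(1/\sqrt T)$, although the iterates and the curvature may be unbounded. Averaging is essential, since the exponent for the raw iterates can be arbitrarily small. In contrast, we exhibit a sum of squares of degree six in six variables on which, under bounded symmetric noise, the gradient norm tends to infinity on every sample path, however small the learning rate.

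The positive results rest on a descent lemma that uses only a lower bound on the Hessian, and this bound may deteriorate with the loss. For such objectives with growth of order $k$, we prove that the iterates approach nearly stationary points at rate $\widetilde{\mathcal O}(T^{-2/k})$, and that this exponent is sharp.

## 1 Introduction

We study stochastic gradient descent with the AdaGrad-Norm step size [SM10, WWB20]:

$$
w_{t+1}=w_t-\eta_tg_t,\qquad \eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_{t-1}^2+\|g_t\|^2. \tag{AG-Norm}
$$

Here $g_t$ estimates the gradient of a non-convex objective $F$, and $\eta,b_0>0$. Write $\mathbb E_t$ for expectation given everything observed before $g_t$. The usual noise model is

$$
\mathbb E_tg_t=\nabla F(w_t),\qquad \mathbb E_t\|g_t-\nabla F(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2. \tag{Affine-var}
$$

If $\nabla F$ is Lipschitz, then $\min_{t\le T}\|\nabla F(w_t)\|^2=\widetilde{\mathcal O}(1/\sqrt T)$ for all $\eta,b_0$ [FTCMSW22]. Faw, Rout, Caramanis and Shakkottai [FRCS23] and Wang et al. [WZMC23] extended this rate, for small enough $\eta$, to the $(L_0,L_1)$-smooth functions of [ZHSJ20]:

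$$
\|\nabla^2F(w)\|\le L_0+L_1\|\nabla F(w)\|. \tag{Generalized-smooth}
$$

Polynomials of fixed degree are a motivating class in [FRCS23], where they are listed among the functions covered. This is correct in one variable, and for the powers of the norm treated there. It fails for general multivariate polynomials. At the point $(R,1/R)$, the function $(xy-1)^2$ has zero loss, zero gradient, and a Hessian of norm greater than $2R^2$. Thus no bound on the Hessian in terms of the gradient or the loss can hold. The same obstruction occurs in matrix completion and in linear networks. Related failures of (Generalized-smooth) are noted in [PZT22].

Restricting to a compact set does not solve the problem. The infimum of a matrix completion loss need not be attained, so the iterates may follow an unbounded valley whose walls become ever steeper. The step size can then remain at the limit of stability forever. We therefore ask:

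> *Does AdaGrad-Norm find approximate stationary points of every polynomial that is bounded below?*

### 1.1 Contributions

Our main tool is a slowly moving *shadow* of the iterates. The shadow satisfies a descent inequality even when the iterates oscillate across a valley, and this inequality involves no upper bound on the curvature. We obtain three results.

(a) **Convergence under one-sided smoothness.** Suppose that the negative curvature of $F$ is bounded by a sublinear power of the loss, and that the Hessian grows like that of a polynomial of degree $k\ge4$. Then untuned AdaGrad-Norm approaches nearly stationary points at rate $\widetilde{\mathcal O}(T^{-2/k})$ (Theorem 2). We assume neither coercivity nor bounded iterates.

(b) **Convergence on all quartics.** On every quartic that is bounded below, an explicit moving average of the iterates attains squared gradient norm $\widetilde{\mathcal O}(1/\sqrt T)$ (Theorem 3). The raw iterates converge at a polynomial rate that depends on the quartic (Theorem 4). We also cover single-sample gradients of finite sums, which need not satisfy (Affine-var). For unregularized matrix completion with one sampled entry per step, the averaged rate is $\widetilde{\mathcal O}(T^{-1/3})$.

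(c) **Failure from degree six on.** For each even $k\ge6$, we give a nonnegative polynomial of degree $k$ on which $\|\nabla F(w_t)\|\to\infty$ (Theorem 14). The same family shows that the exponent $2/k$ cannot be improved by any averaging scheme, and that on quartics the raw iterates can be arbitrarily slow among polynomial rates.

## 2 Related Works

**AdaGrad under relaxed smoothness.** The uniformly smooth theory is developed in [WWB20, FTCMSW22, AK23]. Under (Generalized-smooth), upper bounds appear in [FRCS23, WZMC23], lower bounds in [CL25], and convergence of the iterates for convex objectives in [BL26]. Li et al. [LQTRJ23] analyze gradient methods under more general gradient-dependent Hessian bounds. None of these classes contains $(xy-1)^2$. The divergence examples in [FRCS23, WZMC23] need a sufficiently large learning rate, and those in [VP24] are built piecewise along the trajectory. Our example is one polynomial that works for all small learning rates.

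**Weak convexity.** Davis and Drusvyatskiy [DD19] analyze stochastic methods through the Moreau envelope, and Lemma 10 adapts their argument. Extensions treat adaptive step sizes [AMC21] and non-Lipschitz objectives [MJ21, GD24]. These rates assume a uniform lower bound on the curvature, which $(xy-1)^2$ lacks. They also measure the gradient at a proximal point. Theorems 3 and 4 measure it at points that the algorithm computes.

**Factorized objectives.** For low-rank adaptation without bounded iterates, Mu and Klabjan [MK25] prove an $\mathcal O(1/\log T)$ rate for gradient descent. Wang, Liu and Lui [WLL26] obtain $\mathcal O(\epsilon^{-8})$ sample complexity for a normalized momentum method, and also study variance reduction. Their outer loss may be non-convex, so their function class and ours are incomparable. Neither work treats (AG-Norm).

**Edge of stability and averaging.** In network training, the sharpness often stays near $2/\eta_t$ [CKLKT21], gradient norms need not vanish [ZLSJ22], and time-averaged trajectories are much more regular than the iterates [CDTKL25]. Our theorems give rigorous, global instances of these phenomena. Using higher-order smoothness to pass from an average of gradients to the gradient at an average is a known device [CMO23], and [AC24] analyzes exponential averaging of the weights. Our shadow potential is reminiscent of primal averaging [D20]. Our negative example uses balancedness identities in the style of [DHL18], together with escape to infinity in matrix completion, as in [RC20].

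## 3 Problem Setting

The objective $F:\mathbb R^d\to\mathbb R$ is $C^2$ and bounded below. We add a constant so that $F\ge0$. Norms of derivatives are operator norms.

**Assumption 1 (One-sided smoothness).** There are $L\ge1$ and $q\in[0,1)$ such that, for all $w$,
$$\nabla^2F(w)\succeq-L(1+F(w))^qI.$$

**Assumption 2 (Growth of order $k$).** For some $k\ge4$ and all $w$,
$$\|\nabla^2F(w)\|\le L(1+\|w-w_1\|)^{k-2}.$$
Moreover, $F(w_1)\le L$ and $\|\nabla F(w_1)\|\le L$.

**Assumption 3 (Noise).** One of the following holds.

- **(A)** The oracle satisfies (Affine-var) for some $\sigma_0,\sigma_1\ge0$. In this case put $\nu=2/k$.
- **(S)** We have $F=\frac1N\sum_{i=1}^Nf_i$, where each $f_i\ge0$ is $C^2$ and satisfies the Hessian bound of Assumption 2. The oracle returns $\nabla f_i(w_t)$ for a fresh uniform index $i$. In this case put $\nu=2/(k+2)$.

For the averaged iterates we also use the condition

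$$
F\in C^3,\qquad\|\nabla^3F(w)\|\le L(1+\|w-w_1\|). \tag{Quartic-growth}
$$

**Proposition 1.** *Assumptions 1 and 2 hold with $q=1/2$ and $k=4$ in each of the following cases.*

1. *$F\ge0$ has a bounded continuous third or fourth derivative. This includes every nonnegative polynomial of degree at most four. Here (Quartic-growth) also holds, and $L$ depends only on that bound and on $\|\nabla^jF(w_1)\|$ for $0\le j\le3$.*
2. *$F=\varphi\circ\psi$, where $\varphi\ge0$ is convex and $C^2$ with bounded Hessian, and $\psi$ is a polynomial map of degree at most two.*

**Notation.** Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log(eT/\delta)$. Unless stated otherwise, $C$ denotes a constant that depends only on $L,q,k,\eta,b_0$ and the noise parameters $(\sigma_0,\sigma_1)$ or $N$. In particular, it does not depend on $d$, $T$ or $\delta$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. We abbreviate $G_t=\|\nabla F(w_t)\|$ and $\Delta_t=w_{t+1}-w_t$. A quantity indexed by $t$ is *predictable* if it is determined before $g_t$ is drawn.

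## 4 Convergence of AdaGrad-Norm without a gradient-dependent Hessian bound

All results in this section hold for every $\eta>0$ and $b_0>0$.

**Theorem 2 (Near-stationarity).** *Under Assumptions 1–3, with probability at least $1-\delta$, there are $t\le T$ and $\hat w\in\mathbb R^d$ such that*
$$\|w_t-\hat w\|^2+\|\nabla F(\hat w)\|^2\lesssim(\delta T)^{-\nu}.$$

When $k=4$ and (Quartic-growth) holds, we can compute points with small gradient. Define

$$
\bar w_1=w_1,\qquad\bar w_{t+1}=\bar w_t+\frac{b_0}{b_{t-1}}(w_t-\bar w_t). \tag{EMA}
$$

This average needs no new hyperparameter and no extra oracle calls.

**Theorem 3 (Averaged iterates).** *Under Assumptions 1–3 with $k=4$, and (Quartic-growth), with probability at least $1-\delta$,*
$$
\min_{t\le T}\|\nabla F(\bar w_t)\|^2\lesssim
\begin{cases}\delta^{-3/2}\,T^{-1/2}&\text{in case (A)},\\[2pt] \delta^{-4/3}\,T^{-1/3}&\text{in case (S)}.\end{cases}
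$$

**Theorem 4 (Raw iterates).** *Let $F\ge0$ be a polynomial of degree at most four, and let Assumption 3 hold with $k=4$. There are $c_F,C_F>0$, depending on $F$, $w_1$ and the parameters above, such that with probability at least $1-\delta$,*
$$\min_{t\le T}\|\nabla F(w_t)\|^2\le C_F\,\delta^{-C_F}\,T^{-c_F}.$$
*In particular, $\inf_t\|\nabla F(w_t)\|=0$ almost surely.*

We highlight three points.

**The smooth rate survives on quartics.** By Proposition 1, Theorem 3 needs no structural hypothesis on a quartic beyond a lower bound. It applies to matrix factorization, sensing and completion, to phase retrieval, and to two-layer linear networks, each with the squared loss. The initialization and the data are arbitrary, and no regularizer is needed.

**Averaging gives a polynomial speed-up.** Theorem 14 shows that $c_F$ can be arbitrarily small. On the same runs, (EMA) has exponent $1/2$.

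**Scope.** Our assumptions exclude exponential growth, so our class does not contain that of [FRCS23]. Our lower bounds concern (AG-Norm), not all first-order methods. We do not claim that the exponent in case (S) is sharp, and we have not optimized the logarithmic factors.

## 5 Key technical ideas

In this section and in Appendices A–C, we translate so that $w_1=0$. Put
$$V_t=\mathbb E_t\|g_t\|^2,\qquad e_t=\mathbb E_t\big[\|g_t\|^2/b_t^2\big],\qquad s_t=\eta/b_{t-1}.$$
Let $\kappa=\sqrt{1+\sigma_1^2}$ in case (A). In case (S), let $\kappa=\sqrt N$ and $\sigma_0=0$. In both cases,

$$
\sqrt{V_t}\le\sigma_0+\kappa\,\mathbb E_t\|g_t\|. \tag{1}
$$

We first remove the correlation between $\eta_t$ and $g_t$, using a version of the good times of [FTCMSW22, FRCS23].

**Definition 5 (Good times and the clock).** Time $t$ is *good* if $e_t\le1/(4\kappa^2)$, and *bad* otherwise. Put
$$\gamma_t=s_t\mathbf 1\{t\text{ good}\},\qquad S_t=\sum_{j\le t}\gamma_j,\qquad S=S_T,\qquad R=1+\max_{t\le T+1}\|w_t\|.$$

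**Lemma 6 (Step decomposition).** *Let $M_t=\Delta_t-\mathbb E_t\Delta_t$. Then $\|M_t\|\le2\eta$, $\mathbb E_t\|M_t\|^2\le\eta^2e_t$, and*
$$\Delta_t=-\gamma_t\nabla F(w_t)+\beta_t+M_t.$$
*The predictable term splits as $\beta_t=\beta_t'+\beta_t''$, with $\|\beta_t'\|\le2\sigma_0\gamma_t\sqrt{e_t}$ and $\|\beta_t''\|\le2\kappa\eta e_t$. Moreover, $\gamma_tG_t\le C\sqrt{e_t}$.*

All of these errors are paid for from a logarithmic budget.

**Lemma 7 (Budget).** *We have $\mathbb E\sum_{t\le T}e_t\le C\Lambda$. Given a constant $C_0$, there is $\Gamma=C\Lambda\ge1$ with the following property. For any family of at most $C_0\Lambda$ predictable sequences $(u_t)$ with $\|u_t\|\le1$, with probability at least $1-\delta$,*

$$
\sum_{t\le T}\big(\|\Delta_t\|^2+e_t\big)\le\Gamma,\qquad\max_{t\le T}\Big|\sum_{j\le t}\langle u_j,M_j\rangle\Big|\le\Gamma\quad\text{for each sequence in the family}. \tag{2}
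$$

Let $\Omega$ be this event, for the family of sequences specified in the proofs below. On $\Omega$ there are at most $4\kappa^2\Gamma$ bad times. Hence $\sum_{t\le T}s_t\lesssim1+S$.

### 5.1 A descent lemma without an upper bound on the curvature

Under Assumption 1, a short segment that starts at a point of small loss may still reach a region of very large negative curvature. However, it can do so only by first acquiring a large positive slope, and half of that slope survives.

**Lemma 8.** *Let $K\ge1$ and $\rho\ge L(1+K)^q$. Suppose that $F(z)\le K$ and $\rho\|w-z\|^2\le K/2$. Put*
$$\mu(z,w)=\max_{0\le s\le1}\langle\nabla F(z+s(w-z)),w-z\rangle.$$
*Let $\chi(z,w)=1/2$ if $\mu(z,w)>0$, and $\chi(z,w)=1$ otherwise. Then*
$$\langle\nabla F(w),w-z\rangle\ge\chi(z,w)\,\mu(z,w)-\rho\|w-z\|^2.$$

We let the shadow $z_t$ move toward $w_t$. Its speed is chosen so that any increase of $F(z_t)$ is cancelled by the gradient step pulling $w_t$ back toward $z_t$.

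**Lemma 9 (Shadow descent).** *There are deterministic $B,\theta_0\ge1$, with $B,\theta_0\lesssim1$, such that the following holds for any fixed $\theta\ge\theta_0$. Define $z_1=w_1$ and*
$$z_{t+1}=z_t+\alpha_t(w_t-z_t),\qquad\alpha_t=\frac{\chi_t\theta\gamma_t}{1+\chi_t\theta\gamma_t},\qquad\chi_t=\chi(z_t,w_t).$$
*Then, on $\Omega$, for all $t\le T+1$,*
$$\frac{F(z_t)}{\theta}+\frac12\|w_t-z_t\|^2+\frac18\sum_{j<t}\alpha_j\|w_j-z_j\|^2\le B^2.$$
*In particular, $\|w_t\|^2\lesssim1+S_{t-1}$ and $R^2\lesssim1+S$.*

### 5.2 Using the shadow for general $k$

The shadow keeps the Moreau envelope bounded along the trajectory. This lets us apply Lemma 8 at proximal points.

**Lemma 10.** *On $\Omega$, there are points $\hat w_t$ such that $J_t=\|w_t-\hat w_t\|^2+\|\nabla F(\hat w_t)\|^2$ satisfies*
$$\max_{t\le T}J_t+\sum_{t\le T}\gamma_tJ_t\lesssim1.$$
*Moreover, $\sum_{t\le T}\gamma_tF(w_t)\lesssim1+S$ and $\max_{t\le T}\big(F(w_t)+G_t\big)\lesssim R^{k-2}$.*

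It remains to show that the clock $S$ is large. The curvature along the path is at most about $R^{k-2}\lesssim(1+S)^{(k-2)/2}$. In case (A), we show that $b_T$ grows no faster than this. Since $1+S\gtrsim T/b_T$, this forces $1+S\gtrsim T^{2/k}$ for fixed $\delta$.

**Lemma 11 (The clock is large).** *On $\Omega$, we have $\sum_{t\le T}\gamma_tG_t^2\lesssim R^{k-2}$. Outside a further event of probability at most $\delta$, we also have $1+S\gtrsim(\delta T)^\nu$.*

### 5.3 Using the shadow when $k=4$

For $k=4$, Lemmas 9 and 11 give only $\sum\gamma_tG_t^2\lesssim1+S$, which does not force any gradient to be small. Averaging removes the oscillation responsible for this.

We analyze a general window length $h\in(0,\eta/b_0]$. Let $t_0$ be the first $t\le T$ with $s_t\le h$, or $T+1$ if there is none. For $t_0\le t\le T$, put $a_t=s_t/h\le1$ and
$$
\begin{aligned}
\bar w_{t+1}&=(1-a_t)\bar w_t+a_tw_t,&\bar w_{t_0}&=w_{t_0},\\
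m_{t+1}&=(1-a_t)m_t+a_t\nabla F(w_t)\mathbf 1\{t\text{ good}\},&m_{t_0}&=0,\\
\xi_{t+1}&=(1-a_t)\xi_t+\beta_t+M_t,&\xi_{t_0}&=0.
\end{aligned}
$$
The choice $h=\eta/b_0$ gives (EMA). By Lemma 6 and induction,

$$
w_t-\bar w_t=\xi_t-hm_t. \tag{3}
$$

For a sequence $x$, write $[x]^2=\max_{t_0\le t\le T+1}\|x_t\|^2+\sum_{t=t_0}^Ta_t\|x_t\|^2$.

**Lemma 12 (Averaging).** *Assume (Quartic-growth) and fix $h$. On $\Omega$, outside a further event of probability at most $\delta$,*
$$[w-\bar w]^2\lesssim1,\qquad[\xi]^2+h^2[m]^2\lesssim1/\delta.$$
*Moreover, $\nabla F(\bar w_t)=m_t+o_t+\zeta_t$, where*
$$\sum_{t=t_0}^Ta_t\min\{1,\|o_t\|\}\lesssim1,\qquad\sum_{t=t_0}^Ta_t\|\zeta_t\|\lesssim R.$$
*The implied constants do not depend on $h$.*

Here $o_t$ is the contribution of bad times and $\zeta_t$ is a Taylor remainder. For (EMA), the terms $m_t$ and $\zeta_t$ each contribute about $\sqrt S$ in total, over a clock interval of length $S$. This proves Theorem 3.

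For the raw iterates we need to improve $R^2\lesssim1+S$ by a power. The gain comes from the fact that, far from the origin, the descent direction of a nonnegative polynomial has only a small outward component.

**Lemma 13.** *Let $F\ge0$ be a polynomial and $\omega(w)=\sqrt{1+\|w\|^2}$. There are $c\in(0,1]$ and $C_F$ such that, for all $w$,*
$$-\langle\nabla\omega(w),\nabla F(w)\rangle\le C_F\,\omega(w)^{-c}\big(\omega(w)^{-1}+\|\nabla F(w)\|\big).$$

## 6 The challenges of degree six and above

For even $k\ge4$ and $n\ge2$, consider $x,y\in\mathbb R^n$, $v\in\mathbb R^2$, and

$$
F_{k,n}(x,y,v)=\sum_{i=1}^n(x_iy_i-1)^2+y_1^2+\sum_{i=1}^{n-1}(x_iy_{i+1})^2+x_n^{k-2}\|v\|^2. \tag{4}
$$

The first three terms form a rank-one matrix completion loss with a penalty on $y_1$. Its infimum is approached only as $|x_n|\to\infty$. The last term makes the valley steeper as $x_n$ grows.

**Theorem 14.** *The polynomial $F=F_{k,n}$ satisfies Assumptions 1 and 2. Fix any $\sigma_0,\eta_0>0$. There are a starting point $w_1$ and an unbiased oracle with $\|g_t-\nabla F(w_t)\|=\sigma_0$ such that, for all $\eta\in(0,\eta_0]$ and $b_0>0$, the following hold on every sample path. The constant $c>0$ does not depend on time or on the path.*

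1. *If $k\ge6$, then $\inf_t\|\nabla F(w_t)\|\ge c$. Moreover,*
$$\|\nabla F(w_t)\|\to\infty\qquad\text{and}\qquad\eta_t\,\lambda_{\max}(\nabla^2F(w_t))\to2.$$
2. *If $k=4$, then $\|\nabla F(w_t)\|^2\ge c\,t^{-1/n}$ for all $t$.*
3. *Put $\nu_n=(1+2/n)(2+2/n)/(k+2/n)$. For every $T$ and every $w$,*
$$\operatorname{dist}\big(w,\operatorname{conv}\{w_1,\dots,w_T\}\big)^2+\|\nabla F(w)\|^2\ge c\,T^{-\nu_n}.$$

Since $\nu_n\to2/k$ as $n\to\infty$, part 3 shows that the exponents in Theorems 2 and 3 are sharp in case (A). Combining part 1 with Theorem 4 answers the question of the introduction.

**Corollary 15 (The degree threshold).** *Let $k$ be even. The following statement holds if and only if $k\le4$: for every polynomial of degree at most $k$ that is bounded below, every oracle satisfying (Affine-var), and all $w_1,\eta,b_0$, the iterates of (AG-Norm) satisfy $\inf_t\|\nabla F(w_t)\|=0$ almost surely.*

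## Overview of Appendix

Appendix A proves Proposition 1 and Lemmas 6 and 7. Appendix B proves Lemmas 8–11 and Theorem 2. Appendix C proves Lemmas 12 and 13 and Theorems 3 and 4. Appendix D proves Theorem 14.

## A Auxiliary Lemmas

### A.1 Useful facts for nonnegative functions

**Proof of Proposition 1.** Suppose that $\|\nabla^4F\|\le M$. For a unit vector $u$ and $s>0$,
$$0\le F(w+su)+F(w-su)\le2F(w)+s^2\nabla^2F(w)[u,u]+Ms^4/12.$$
Optimizing over $s$ gives $\nabla^2F(w)\succeq-\sqrt{2MF(w)/3}\,I$. If instead $\|\nabla^3F\|\le M$, the remainder is $Ms^3/3$, and the same argument gives a lower bound of order $-M^{2/3}F(w)^{1/3}$. In both cases the growth bounds follow by integrating from $w_1$.

In part 2, we have $\nabla^2F=D\psi^\top\nabla^2\varphi\,D\psi+\langle\nabla\varphi,D^2\psi\rangle$. The first term is positive semidefinite, and $D^2\psi$ is constant. A nonnegative function with Hessian bounded by $M$ satisfies $\|\nabla\varphi\|\le\sqrt{2M\varphi}$, which gives Assumption 1. Both terms grow at most quadratically in $w$, which gives Assumption 2. ∎

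We need one more fact. Let $f\ge0$ have Hessian norm at most $H$ on the unit ball around $w$. A step of length $r\le1$ against the gradient shows that $\|\nabla f(w)\|\le f(w)/r+Hr/2$. Optimizing gives $\|\nabla f(w)\|^2\le3f(w)(H+f(w))$. Since $f_i\le NF$, in case (S) we obtain

$$
V_t\le3F(w_t)\big(L(2+\|w_t\|)^{k-2}+NF(w_t)\big). \tag{5}
$$

Every step has length at most $\eta$. Hence, in both noise models, $G_t$ and $V_t$ are deterministically at most $CT^C$ for $t\le T+1$.

### A.2 Useful facts for AdaGrad-Norm

**Proof of Lemma 6.** The bounds on $M_t$ follow from $\|\Delta_t\|\le\eta$ and $\mathbb E_t\|\Delta_t\|^2=\eta^2e_t$. Define $\beta_t=\mathbb E_t\Delta_t+\gamma_t\nabla F(w_t)$.

If $t$ is bad, then $\|\beta_t\|\le\eta\sqrt{e_t}\le2\kappa\eta e_t$.

Suppose that $t$ is good. By Cauchy–Schwarz, $(\mathbb E_t\|g_t\|)^2\le e_t(b_{t-1}^2+V_t)$. Inserting this into (1) and using $\kappa\sqrt{e_t}\le1/2$ gives
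$$\sqrt{V_t}\le2\sigma_0+2\kappa\sqrt{e_t}\,b_{t-1}.$$
Since $b_t-b_{t-1}\le\|g_t\|$,
$$\|\beta_t\|=\eta\Big\|\mathbb E_t\Big[g_t\Big(\frac1{b_{t-1}}-\frac1{b_t}\Big)\Big]\Big\|\le s_t\,\mathbb E_t\frac{\|g_t\|^2}{b_t}\le s_t\sqrt{e_tV_t}\le2\sigma_0\gamma_t\sqrt{e_t}+2\kappa\eta e_t.$$
Split $\beta_t$ in proportion to these two terms. Finally, $\gamma_tG_t\le\|\beta_t\|+\eta\sqrt{e_t}\le C\sqrt{e_t}$, because $\gamma_t\le\eta/b_0$ and $e_t\le1$. ∎

**Proof of Lemma 7.** Let $X_t=\|g_t\|^2/b_t^2=\|\Delta_t\|^2/\eta^2\in[0,1]$. Then $\sum_{t\le T}X_t\le\log(b_T^2/b_0^2)$, and $\mathbb Eb_T^2\le CT^C$. Jensen's inequality gives $\mathbb E\sum e_t=\mathbb E\sum X_t\le C\Lambda$. Markov's inequality gives $\sum X_t\le C\Lambda$ with probability at least $1-\delta/3$.

Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le t}(e_j/2-X_j)\big)$ is a supermartingale. Therefore $\sum e_t\le2\sum X_t+2\log(3/\delta)$ with probability at least $1-\delta/3$.

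For a sequence in the family, put $Z_t=\pm\langle u_t,M_t\rangle/(2\eta)\in[-1,1]$. Then $\mathbb E_t\exp(Z_t)\le1+\mathbb E_tZ_t^2\le\exp(e_t/4)$. By Ville's maximal inequality and a union bound, with probability at least $1-\delta/3$,
$$\sum_{j\le t}Z_j\le\frac14\sum_{j\le t}e_j+\log\frac{6C_0\Lambda}{\delta}$$
for all $t$, both signs, and all sequences in the family. These three events imply (2). ∎

## B Proofs for one-sided smooth functions

### B.1 Deriving the shadow descent inequality

**Proof of Lemma 8.** Put $r=\|w-z\|$, $\phi(s)=F(z+s(w-z))$, $\mu=\mu(z,w)$ and $\mu_+=\max\{\mu,0\}$. On $[0,1]$ we have $\phi\le K+\mu_+$. Assumption 1 then gives
$$\phi''\ge-Lr^2(1+K+\mu_+)^q\ge-\rho r^2(1+\mu_+/K)\ge-\rho r^2-\mu_+/2.$$
Integrating from a maximizer of $\phi'$ to $1$ yields $\phi'(1)\ge\mu-\mu_+/2-\rho r^2$. ∎

**Proof of Lemma 9.** Let $B\ge1$ be chosen below, and set
$$\theta_0=\big(16L(2B^2)^q\big)^{1/(1-q)},\qquad K=\theta B^2,\qquad\rho=\theta/16.$$
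Then $\rho\ge L(1+K)^q$ for every $\theta\ge\theta_0$. Write $r_t=\|w_t-z_t\|$, $\mu_t=\mu(z_t,w_t)$, and $\Psi_t=F(z_t)/\theta+r_t^2/2$.

Suppose that $\Psi_t\le B^2$. Then Lemma 8 applies to $(z_t,w_t)$. By the definition of $\mu_t$,
$$F(z_{t+1})\le F(z_t)+\alpha_t\mu_t.$$
Since $w_{t+1}-z_{t+1}=(1-\alpha_t)(w_t-z_t)+\Delta_t$,
$$\tfrac12r_{t+1}^2\le\tfrac12(1-\alpha_t)r_t^2+(1-\alpha_t)\langle w_t-z_t,\Delta_t\rangle+\tfrac12\|\Delta_t\|^2.$$
We expand $\Delta_t$ by Lemma 6 and use the identity $(1-\alpha_t)\gamma_t=\alpha_t/(\chi_t\theta)$. For the gradient term, Lemma 8 gives
$$-(1-\alpha_t)\gamma_t\langle w_t-z_t,\nabla F(w_t)\rangle\le-\frac{\alpha_t\mu_t}{\theta}+\frac{\alpha_tr_t^2}{8}.$$
For the bias terms,
$$(1-\alpha_t)r_t\|\beta_t'\|\le4\sigma_0\alpha_tr_t\sqrt{e_t}\le\frac{\alpha_tr_t^2}{4}+16\sigma_0^2e_t,\qquad r_t\|\beta_t''\|\le CBe_t.$$
The terms in $\mu_t$ cancel, and we obtain
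$$\Psi_{t+1}\le\Psi_t-\frac{\alpha_tr_t^2}{8}+CBe_t+\frac12\|\Delta_t\|^2+\sqrt2B\langle u_t,M_t\rangle,$$
where
$$u_t=\frac{(1-\alpha_t)(w_t-z_t)}{\sqrt2B}\mathbf 1\{\Psi_t\le B^2\}.$$
Include $(u_t)$ in the family of Lemma 7. If $\Psi_j\le B^2$ for all $j\le t$, then summing and using (2) gives
$$\Psi_{t+1}+\frac18\sum_{j\le t}\alpha_jr_j^2\le L+CB\Gamma.$$
The constant $C$ does not depend on $B$ or $\theta$. Taking $B$ to be a large constant multiple of $\Gamma$ closes the induction.

Finally, take $\theta=\theta_0$. Since $\alpha_j\le\theta_0\gamma_j$, Cauchy–Schwarz gives
$$\|w_t\|\le r_t+\sum_{j<t}\alpha_jr_j\le\sqrt2B+\sqrt{8B^2\theta_0S_{t-1}}.\qquad∎$$

### B.2 Nearly stationary points

**Proof of Lemma 10.** Take $\theta=\theta_0$. Let $\hat w_t$ be a measurably chosen minimizer of $F(z)/\theta+\|z-w_t\|^2/2$, and let $\Phi_t\ge0$ be the minimum value. Then $\Phi_t\le\Psi_t\le B^2$ and $\nabla F(\hat w_t)=\theta(w_t-\hat w_t)$. Hence $J_t\lesssim1$ and $F(\hat w_t)\lesssim1$. Taylor expansion from $\hat w_t$, with Assumption 2, now gives $F(w_t)+G_t\lesssim R^{k-2}$.

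Put $\hat r_t=\|w_t-\hat w_t\|$ and $\hat\mu_t=\mu(\hat w_t,w_t)$. The maximal slope on a segment is at least the initial slope and at least the average slope, so

$$
\hat\mu_t\ge\theta\hat r_t^2,\qquad\hat\mu_t\ge F(w_t)-F(\hat w_t). \tag{6}
$$

By Lemma 8, $\langle\nabla F(w_t),w_t-\hat w_t\rangle\ge\hat\mu_t/2-\theta\hat r_t^2/16\ge\hat\mu_t/4$. Also, $\hat r_t\|\beta_t'\|\le\gamma_t\hat\mu_t/8+Ce_t$. Using $\hat w_t$ as a competitor in the definition of $\Phi_{t+1}$ gives
$$\Phi_{t+1}\le\Phi_t-\frac{\gamma_t\hat\mu_t}{8}+CBe_t+\frac12\|\Delta_t\|^2+\langle w_t-\hat w_t,M_t\rangle.$$
Sum this inequality and apply (2) with $u_t=(w_t-\hat w_t)\mathbf 1\{\Phi_t\le B^2\}/(\sqrt2B)$. We get $\sum\gamma_t\hat\mu_t\lesssim1$. The two remaining claims follow from (6). ∎

### B.3 Bounding the clock from below

**Proof of Lemma 11.** By Assumption 2 and Lemma 6,
$$F(w_{t+1})\le F(w_t)-\gamma_tG_t^2+G_t\|\beta_t\|+\langle\nabla F(w_t),M_t\rangle+\tfrac L2R^{k-2}\|\Delta_t\|^2.$$
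Here $G_t\|\beta_t\|\le\gamma_tG_t^2/2+C(1+G_t)e_t$. To control the martingale, include in Lemma 7 the sequences
$$u_t^{(j)}=2^{-j}\nabla F(w_t)\mathbf 1\{G_t\le2^j\},\qquad0\le j\le C\Lambda.$$
Use the smallest $j$ with $\max_{t\le T}G_t\le2^j$. By Lemma 10, $2^j\lesssim R^{k-2}$. Summing over $t$ proves $\sum\gamma_tG_t^2\lesssim R^{k-2}$.

Next, let $U_t=\sum_{j\le t}\mathbb E_j[b_j-b_{j-1}]$. Since $b_t-b_{t-1}\le\min\{\|g_t\|^2/b_{t-1},\|g_t\|\}$,
$$U_T\le\frac1\eta\sum_{t\le T}\gamma_tV_t+\sum_{t\le T,\ t\text{ bad}}\sqrt{V_t}.$$
Lemma 10, together with (Affine-var) or (5), gives $\sqrt{V_t}\lesssim R^{k-2}$. Hence the second sum is $\lesssim R^{k-2}$. In case (A), the first sum is $\lesssim S+R^{k-2}$. In case (S), it is $\lesssim R^{k-2}\sum\gamma_tF(w_t)\lesssim R^{k-2}(1+S)$. Since $R^2\lesssim1+S$ and $k\ge4$, in both cases
$$U_T\le\ell(1+S)^p\quad\text{on }\Omega,\qquad p=\frac1\nu-1,$$
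for a deterministic $\ell\lesssim1$.

Set $\bar S=(\delta T/\ell')^\nu$, where $\ell'\lesssim1$ is chosen below, and set $\bar U=\ell\bar S^p$. The process $U_t$ is predictable and nondecreasing, so
$$\mathbb E\sum_{t\le T}(b_t-b_{t-1})\mathbf 1\{U_t\le\bar U\}\le\bar U.$$
Therefore, outside an event of probability at most $\delta$, the inequality $U_T\le\bar U$ implies $b_T\le b_0+\bar U/\delta$.

On the remaining part of $\Omega$, suppose that $1+S<\bar S$. Then $U_T\le\bar U$, and
$$1+S\gtrsim\sum_{t\le T}s_t\ge\frac{\eta T}{b_T}\gtrsim\frac{\delta T}{\bar S^p}=\ell'\bar S.$$
The implied factor does not depend on $\ell'$, so this is a contradiction for large enough $\ell'$. Hence $1+S\ge\bar S$. ∎

**Proof of Theorem 2.** By Lemmas 10 and 11, with probability at least $1-2\delta$,
$$\min_{t\le T}J_t\lesssim(1+S)^{-1}\lesssim(\delta T)^{-\nu}.$$
Replace $\delta$ by $\delta/2$. ∎

## C Proofs for functions of quartic growth

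### C.1 The averaging lemma

We use two facts about the recursion $x_{t+1}=(1-a_t)x_t+f_t$:

$$
[x]^2\le2\Big(\|x_{t_0}\|^2+\sum_t\frac{\|f_t\|^2}{a_t}\Big),\qquad[x]^2\le2\Big(\|x_{t_0}\|+\sum_t\|f_t\|\Big)^2. \tag{7}
$$

The first follows by summing $\|x_{t+1}\|^2\le(1-a_t)\|x_t\|^2+\|f_t\|^2/a_t$. For the second, summing $\|x_{t+1}\|\le(1-a_t)\|x_t\|+\|f_t\|$ bounds both $\max\|x_t\|$ and $\sum a_t\|x_t\|$.

**Proof of Lemma 12.** *Distance to the average.* Apply Lemma 9 with $\theta=\max\{\theta_0,1/h\}$, so that $1\le\theta h\lesssim1$. For good $t\ge t_0$, we have $\alpha_t\ge\theta\gamma_t/(2+\theta\gamma_t)$ and $\gamma_t\le h$. Hence $a_t\le3\alpha_t$. There are $\lesssim1$ bad times, so $[w-z]^2\lesssim1$. Moreover,
$$\bar w_{t+1}-z_{t+1}=(1-a_t)(\bar w_t-z_t)+(a_t-\alpha_t)(w_t-z_t),\qquad|a_t-\alpha_t|\le(1+\theta h)a_t.$$
By (7), $[\bar w-z]^2\lesssim1$. Therefore $[w-\bar w]^2\lesssim1$.

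*Noise.* Write $\xi=\xi'+\xi''+\xi^M$, where the three parts are driven by $\beta'$, $\beta''$ and $M$. We have $\|\beta_t'\|^2/a_t\le4\sigma_0^2h^2e_t$ and $\sum\|\beta_t''\|\lesssim1$. So (7) gives $[\xi']^2+[\xi'']^2\lesssim1$.

For the last part, define $Y_t=0$ for $t\le t_0$, and otherwise
$$Y_t=\|\xi_t^M\|^2+\sum_{t_0\le j<t}a_j(2-a_j)\|\xi_j^M\|^2.$$
Then $\mathbb E_t[Y_{t+1}-Y_t]=\mathbf 1\{t\ge t_0\}\,\mathbb E_t\|M_t\|^2$. Thus $Y$ is a nonnegative submartingale, and $\mathbb EY_{T+1}\le C\Lambda$ by Lemma 7. Doob's maximal inequality gives $[\xi^M]^2\lesssim1/\delta$ with probability at least $1-\delta$. The bound on $h^2[m]^2$ now follows from (3).

*Gradient at the average.* Let $\pi_{t_0}$ be the point mass at $w_{t_0}$. Let $\pi_{t+1}$ be the mixture of $\pi_t$ and the point mass at $w_t$, with weights $1-a_t$ and $a_t$. Then $\pi_t$ has mean $\bar w_t$, and $\int\nabla F\,d\pi_t=m_t+o_t$, where
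$$o_{t_0}=\nabla F(w_{t_0}),\qquad o_{t+1}=(1-a_t)o_t+a_t\nabla F(w_t)\mathbf 1\{t\text{ bad}\}.$$
Put $\zeta_t=\nabla F(\bar w_t)-\int\nabla F\,d\pi_t$ and $\mathrm{Var}_t=\int\|w-\bar w_t\|^2d\pi_t(w)$. Expand $\nabla F$ around $\bar w_t$. The linear term integrates to zero, so (Quartic-growth) gives $\|\zeta_t\|\le\frac L2R\,\mathrm{Var}_t$. Since
$$\mathrm{Var}_{t+1}=(1-a_t)\big(\mathrm{Var}_t+a_t\|w_t-\bar w_t\|^2\big),$$
we have $\sum a_t\mathrm{Var}_t\le[w-\bar w]^2\lesssim1$. This proves the bound on $\zeta$.

Finally,
$$\log(1+\|o_{t+1}\|)\le\log(1+\|o_t\|)-\frac{a_t\|o_t\|}{1+\|o_t\|}+\mathbf 1\{t\text{ bad}\}\log(1+G_t).$$
Summing, and using $G_t\le CT^C$ and the bound on the number of bad times, proves the bound on $o$. ∎

**Proof of Theorem 3.** Take $h=\eta/b_0$, so that $t_0=1$ and $a_1=1$. Put $A=\sum_{t\le T}a_t$, and note that $1+S\le CA$. Lemma 12, Cauchy–Schwarz, and $R\lesssim\sqrt A$ give
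$$\frac1A\sum_{t\le T}a_t\min\{1,\|\nabla F(\bar w_t)\|\}\lesssim\frac{\sqrt{A/\delta}+1+R}{A}\lesssim\frac1{\sqrt{\delta A}}.$$
Since also $\|\nabla F(\bar w_1)\|\le L$, it follows that $\min_{t\le T}\|\nabla F(\bar w_t)\|^2\lesssim1/(\delta A)$. Lemma 11 gives $A\gtrsim(\delta T)^\nu$. The total failure probability is at most $3\delta$, and we rescale $\delta$. ∎

### C.2 Convergence of the raw iterates

**Proof of Lemma 13.** We use two standard facts of semialgebraic geometry (see [BCR98]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at $+\infty$, which may be differentiated term by term.

Choose semialgebraically a maximizer $\vartheta(r)$ of
$$\frac{-\langle w,\nabla F(w)\rangle}{1+r\|\nabla F(w)\|}\qquad\text{over }\|w\|=r.$$
Since $\|\vartheta(r)\|=r$, the leading term of its expansion is $r$ times a unit vector. Hence $\vartheta-r\vartheta'=O(r^{1-c})$ for some $c\in(0,1]$.

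The function $F\circ\vartheta$ is nonnegative. So either it is eventually increasing, or its expansion has no positive powers of $r$. In both cases $(F\circ\vartheta)'\ge-O(r^{-1-c})$, after decreasing $c$ if necessary. Therefore
$$-\langle\vartheta,\nabla F(\vartheta)\rangle=-r(F\circ\vartheta)'-\langle\vartheta-r\vartheta',\nabla F(\vartheta)\rangle\le O(r^{-c})\big(1+r\|\nabla F(\vartheta)\|\big).$$
By the choice of $\vartheta$, the same bound holds on the whole sphere. Dividing by $\omega(w)$ proves the lemma for large $\|w\|$. For bounded $\|w\|$ it follows from $\|\nabla\omega\|\le1$. ∎

**Proof of Theorem 4.** In this proof, constants may depend on $F$. Fix a deterministic $h$, to be chosen below. Write $O_*(X)$ for a quantity bounded by $C(\Lambda/(\delta h))^CX$, where we take $h\le1$. We work on the events of Lemmas 11 and 12. Put $\varepsilon=\min_{t\le T}G_t$, and assume that $\varepsilon>0$.

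By Lemma 6, $\gamma_t\le C\sqrt{e_t}/\varepsilon$. Consequently,
$$\sum_{t\le T}\|\beta_t\|\lesssim1+\frac1\varepsilon,\qquad S_{t_0-1}\le\frac1h\sum_{t\le T}\gamma_t^2\lesssim\frac1{h\varepsilon^2}.$$
By Lemma 9, $\|w_t\|=O_*(1+1/\varepsilon)$ for $t\le t_0$. We claim that, with $c$ from Lemma 13,

$$
R=O_*\big((1+S)^{1/(2+c)}+1/\varepsilon\big). \tag{8}
$$

For $t\ge t_0$, define the corrected iterate $x_t=w_t+hm_t=\bar w_t+\xi_t$. It satisfies
$$x_{t+1}-x_t=-s_tm_t+\beta_t+M_t=\Delta_t+\gamma_t\nabla F(w_t)-s_tm_t.$$
By Lemmas 6 and 12, the points $x_t,w_t,\bar w_t$ are within $O_*(1)$ of each other, and $\sum\|x_{t+1}-x_t\|^2=O_*(1)$.

We may assume that $R$ exceeds a sufficiently large quantity of the form $O_*(1+1/\varepsilon)$, since otherwise (8) holds. Then $\omega(x_{t_0})\le R/2$, and $\omega(x_{t_2})\ge3R/4$ for some $t_2>t_0$. Let $t_1$ be the last time before $t_2$ with $\omega(x_{t_1})\le R/2$. Then $\omega(\bar w_t)\ge R/4$ for $t_1\le t<t_2$.

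Both $\omega$ and $\nabla\omega$ are 1-Lipschitz. Expand $\omega$ along the sequence $x_t$. Apply (2) with $u_t=\nabla\omega(x_t)\mathbf 1\{t\ge t_0\}$, and use $\sum s_t\|\xi_t\|\|m_t\|=O_*(1)$ to replace $\nabla\omega(x_t)$ by $\nabla\omega(\bar w_t)$. This gives
$$\frac R4\le-\sum_{t_1\le t<t_2}s_t\langle\nabla\omega(\bar w_t),m_t\rangle+O_*(1+1/\varepsilon).$$
The times with $\|o_t\|>1$ have total weight $\sum a_t\lesssim1$. By Cauchy–Schwarz, they contribute $O_*(1)$. At all other times, Lemmas 12 and 13 give
$$-\langle\nabla\omega(\bar w_t),m_t\rangle\le CR^{-c}\big(R^{-1}+\|m_t\|\big)+C\big(\|o_t\|+\|\zeta_t\|\big).$$
Multiply by $s_t=ha_t$ and sum. We obtain
$$\frac R4\le\ell hR+O_*\Big(R^{-1-c}(1+S)+R^{-c}\sqrt{1+S}+1+\frac1\varepsilon\Big),$$
where $\ell\lesssim1$ is deterministic and does not depend on $h$. Choose $h=\min\{1,\eta/b_0,1/(8\ell)\}$. The term $\ell hR$ is absorbed on the left, and (8) follows.

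Finally, Lemma 11 and $\varepsilon\le L$ give $\varepsilon^2(1+S)\lesssim R^2$. Combined with (8), this yields
$$\varepsilon^2=O_*\big((1+S)^{-c/(2+c)}+(1+S)^{-1/2}\big).$$
Since $1/h\lesssim1$ and $1+S\gtrsim(\delta T)^\nu$, the stated rate holds for any $c_F<\nu c/(2+c)$. Letting $T\to\infty$ and then $\delta\to0$ gives the almost sure statement. ∎

## D AdaGrad-Norm can fail on polynomials of degree six

This appendix proves Theorem 14. Its notation is local, apart from $w_t,g_t,b_t,\eta_t$ and $\Delta_t$. Put $m=k-2$ and write
$$F=P(x,y)+x_n^m\|v\|^2,\qquad P=\sum_{i=1}^n(x_iy_i-1)^2+B,\qquad B=y_1^2+\sum_{i<n}(x_iy_{i+1})^2.$$

### D.1 The construction and its identities

**The assumptions hold.** Assumption 2 is clear, and $P$ is covered by Proposition 1. The second derivative of $x_n^m\|v\|^2$ in a unit direction $(a,z)$ is at least
$$4mx_n^{m-1}a\langle v,z\rangle+2x_n^m\|z\|^2\ge-2m^2\min\big\{x_n^{m-2}\|v\|^2,\ |x_n|^{m-1}\|v\|\big\}.$$
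Bound the minimum by the geometric mean with weights $(m-2)/k$ and $4/k$. This mean equals $(x_n^m\|v\|^2)^{m/k}$. Hence Assumption 1 holds with $q=m/k$.

**The oracle.** To the $v$-component of $\nabla F$, the oracle adds a vector of length $\sigma_0$ orthogonal to $v$, with a uniformly random sign. Write
$$u_t=x_n(t),\qquad U_t=\max_{s\le t}u_s,\qquad A_t=\|v(t)\|^2,\qquad H_t=2u_t^m,\qquad\lambda_t=\eta_tH_t,$$
$$S_t=\sum_{s\le t}\eta_s,\qquad W_t=A_1+\sum_{s\le t}\|\Delta_s\|^2.$$
Let $P_t,B_t,\nabla P_t$ denote values at time $t$. We start at $x_i=\xi^i$ and $y_i=\xi^{-i}$, with $A_1=\log u_1$, for a large $\xi$. Then $P_1=n\xi^{-2}$.

The noise is orthogonal to both $v$ and $\nabla F$. Therefore $\|g_t\|^2=\sigma_0^2+\|\nabla F(w_t)\|^2$, and

$$
A_{t+1}=(1-\lambda_t)^2A_t+\eta_t^2\sigma_0^2. \tag{9}
$$

The pair $(x,y)$ takes a gradient step on $P$, after which $x_n$ decreases by $f_t=m\lambda_tA_t/(2u_t)$. In particular, $x(t),y(t),A_t$ and $b_t$ do not depend on the random signs.

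**Three identities.** By (9), $A_{t+1}=A_t-2\lambda_tA_t+\|v(t+1)-v(t)\|^2$. Hence

$$
A_{t+1}+2\sum_{s\le t}\lambda_sA_s\le W_t. \tag{10}
$$

Let $D$ be the diagonal matrix with entries $i$ on $x_i$, $-i$ on $y_i$, and $-mn/2$ on $v$. Direct differentiation gives

$$
\langle Dw,\nabla F(w)\rangle=-2B(w). \tag{11}
$$

The noise is orthogonal to $Dw$. So $Q(w)=\langle w,Dw\rangle$ satisfies

$$
\Big|Q(w_{t+1})-Q(w_1)-4\sum_{s\le t}\eta_sB_s\Big|\le CW_t. \tag{12}
$$

Now use instead the entries $1$ on $x_n$, $-1$ on $y_n$, $-m/2$ on $v$, and $0$ elsewhere. The right side of (11) becomes $-2(x_{n-1}y_n)^2\le0$. Together with (10), this gives

$$
u_{t+1}^2\ge u_s^2-y_n(s)^2-CW_t\qquad(s\le t). \tag{13}
$$

### D.2 The iterates stay in the valley

In this subsection, $c$ and $C$ depend only on $k,n,\sigma_0,\eta_0$. We first choose $\epsilon_0\le1/16$ small, and then $\xi$ large. We prove by induction that, for all $t$,

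$$
P_t\le\epsilon_0,\qquad x(t)>0,\qquad u_t\ge U_t-1,\qquad A_t\le U_t. \tag{14}
$$

This holds at $t=1$. Assume that it holds up to time $t$.

At any point with $P\le\epsilon_0$ and $x>0$, we have
$$\tfrac34\le x_iy_i\le\tfrac54,\qquad x_1\ge\frac{3}{4\sqrt{\epsilon_0}},\qquad x_{i+1}\ge3x_i,\qquad0<y_i\le\tfrac12.$$
Steps have length at most $\eta_0$, so $x(t+1)>0$ if $\epsilon_0$ is small. Also, by the AM–GM inequality, whenever all $x_i,y_i$ are positive,

$$
B\ge n\Big(\frac1{x_n}\prod_{i=1}^nx_iy_i\Big)^{2/n}. \tag{15}
$$

Thus $B_s\ge cU_t^{-2/n}$ for $s\le t$.

**The squared steps have a logarithmic sum.** For $s\le t$, we have $\|\nabla P_s\|\le CU_t$ and $\|g_s\|^2\le CU_t^{2m+1}$. Since $b_s-b_{s-1}\le\eta_s\|g_s\|^2/\eta$,

$$
b_t\le b_1+CU_t^{2m+1}S_t/\eta. \tag{16}
$$

We also have $\sum_{s\le t}\|\Delta_s\|^2\le\eta^2(1+2\log(b_t/b_1))$, $b_1\ge1$, and $\eta^2\log(1+1/\eta)\le\eta_0$. It follows that $W_t\le C\log(U_t(1+S_t))$.

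For large $\xi$ we have $Q(w_1)\ge0$, so (12) gives
$$cU_t^{-2/n}S_t\le C\big(U_t^2+\log(1+S_t)\big).$$
Using $\log(1+S_t)\le\sqrt{S_t}$, we conclude that

$$
S_t\le CU_t^{2+2/n},\qquad W_t\le C\log U_t. \tag{17}
$$

For large $\xi$, (10) now gives $A_{t+1}\le U_t$, and (13) gives $u_{t+1}\ge U_t-1$. These imply the last two conditions of (14) at time $t+1$.

**The step on $P$ is stable.** Apply (12) at the time where the maximum $U_t$ is attained. Since $B_s\le\epsilon_0$, (10) and (17) give

$$
U_t^2\le C(u_1^2+\epsilon_0S_t). \tag{18}
$$

The bound $b_s\ge\sigma_0\sqrt s$ implies $\eta_tS_t\le2\eta_0^2/\sigma_0^2$. Moreover, $b_1\ge u_1^2\sqrt{\log u_1}$. Hence
$$\eta_tU_t^2\le C\big((\log u_1)^{-1/2}+\epsilon_0\big).$$
Within distance one of $(x(t),y(t))$, we have $\|\nabla^2P\|\le CU_t^2$. For small $\epsilon_0$ and large $\xi$, the gradient step on $P$ therefore has length at most one, and it decreases $P$ by at least $\eta_t\|\nabla P_t\|^2/2$.

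The variable $x_n$ enters $P$ only through $(x_ny_n-1)^2$. So the subsequent shift by $f_t$ increases $\sqrt P$ by at most $2f_t$. Group the times $s\le t$ according to $U_s\in[2^ju_1,2^{j+1}u_1)$. Applying (10) and (17) at the last time in each group gives
$$\sum_{s\le t}f_s\le C\sum_{j\ge0}\frac{\log(2^{j+1}u_1)}{2^ju_1}\le\frac{C\log u_1}{u_1}.$$
Thus $\sqrt{P_{t+1}}\le\sqrt{P_1}+C(\log u_1)/u_1\le\sqrt{\epsilon_0}$ for large $\xi$. This closes the induction. The choices of $\epsilon_0$ and $\xi$ do not depend on $\eta\le\eta_0$ or on $b_0$.

The same argument gives $P_{t+1}\le P_t-\eta_t\|\nabla P_t\|^2/2+Cf_t$. Therefore

$$
\sum_tf_t<\infty,\qquad\sum_t\eta_t\|\nabla P_t\|^2<\infty. \tag{19}
$$

Finally, $S_t\to\infty$. Otherwise, (18) and (16) would make $b_t$ bounded, and then $\sum\eta_t$ would diverge. By (17) and (14), it follows that $u_t\to\infty$.

### D.3 Lower bounds on the rates

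From now on, constants may also depend on $\eta,b_0$ and $\xi$. We first show that

$$
\limsup_{t\to\infty}\lambda_t\le2. \tag{20}
$$

Suppose that $\lambda_t\ge2+2\epsilon$ for arbitrarily large $t$, and put $j=\lfloor\sqrt{u_t}\rfloor$. For large $t$ we have $j<t$. For $t-j\le s\le t$, we have $\eta_s\ge\eta_t$ and $u_s\ge u_t-\eta j$, so $\lambda_s\ge2+\epsilon$. Since $\eta_t\ge u_t^{-m}$, (9) gives
$$A_t\ge(1+\epsilon)^{2(j-1)}\sigma_0^2u_t^{-2m}.$$
This contradicts $A_t\le u_t+1$, which proves (20).

Put $\tau=m/(2+2/n)$. By (20), (14) and (17),

$$
\eta_t\le CU_t^{-m}\le CS_t^{-\tau}. \tag{21}
$$

**Proof of part 3.** By (21), $S_t^{1+\tau}-S_{t-1}^{1+\tau}\le(1+\tau)S_t^\tau\eta_t\le C$. Together with (18), this gives
$$U_T\le CT^{(1+1/n)/(k+2/n)}.$$
The set $\{x_i>0,\ y_i>0,\ x_iy_i\ge3/4\text{ for all }i\}$ is convex and contains the iterates. The first $T$ iterates have norm at most $CU_T$. Hence every $w$ within distance $c/U_T$ of their convex hull has $x_i>0$ and $x_iy_i\ge1/2$ for all $i$. For such $w$, (11) and (15) give
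$$\|\nabla F(w)\|\ge\frac{2B(w)}{\|Dw\|}\ge cU_T^{-1-2/n}.$$
Thus, for every $w$, the sum in part 3 is at least $cU_T^{-2-4/n}\ge cT^{-\nu_n}$. ∎

**Proof of part 2.** Let $m=2$. By (10), (14) and (19),
$$\eta(b_t-b_0)\le\sum_{s\le t}\eta_s\|g_s\|^2\le\sum_{s\le t}\Big(\eta_s\sigma_0^2+H_s\lambda_sA_s+2\eta_s\|\nabla P_s\|^2+4u_sA_sf_s\Big)\le C(S_t+U_t^2W_t).$$
So (17) and (18) give $b_t\le CS_t\log S_t$ for large $t$. By (9) and (17),
$$\|\nabla F(w_{t+1})\|\ge H_{t+1}\sqrt{A_{t+1}}\ge H_{t+1}\eta_t\sigma_0\ge\frac{cU_t^2}{b_t}\ge\frac{cS_t^{-1/(n+1)}}{\log S_t}\ge cS_t^{-1/n}.$$
Since $S_t\le C\sqrt t$, the claim holds for large $t$. The gradient never vanishes, because $A_t>0$ and $u_t>0$. Decreasing $c$ therefore covers all $t$. ∎

### D.4 Divergence of the gradient for $k\ge6$

Here $\tau\ge4/3$, so (21) gives
$$\sum_t\eta_t^2\le C\sum_t\eta_tS_t^{-\tau}<\infty.$$
Also, $H_{t+1}/H_t\to1$, because $u_t\to\infty$ with bounded steps.

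**Step 1: $A_t\to0$.** Fix $\epsilon>0$ and an integer $J\ge2\eta^2/\epsilon$. Suppose that $t$ is large and that $A_s\ge\epsilon$ for $t-J<s\le t$. Then $b_t^2\ge J\epsilon H_t^2/2$, so $\lambda_t\le1$. Hence

$$
A_{t+1}\le(1-\lambda_t)A_t+\eta_t^2\sigma_0^2. \tag{22}
$$

Since $\sum\lambda_t=\infty$ and $\sum\eta_t^2<\infty$, the inequality $A_t\ge\epsilon$ cannot hold for all large $t$.

Now consider a maximal run of times with $A_t\ge\epsilon$ that begins at a late time. It is preceded by a value below $\epsilon$. By (9) and (20), $A_{t+1}\le(1+o(1))A_t+o(1)$. So the first $J$ values of the run are at most $\epsilon+o(1)$. By (22), all later steps of the run add at most a tail of $\sigma_0^2\sum\eta_t^2$. Thus $\limsup A_t\le\epsilon$.

**Step 2: $\lambda_t\to2$.** By (19), the squared steps in $(x,y)$ are summable. The squared step in $v$ equals $\lambda_s^2A_s+\eta_s^2\sigma_0^2$. Fix $\epsilon\in(0,1)$. Whenever $\lambda_s\le2-\epsilon$, (9) gives
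$$\lambda_s^2A_s\le\frac2\epsilon\lambda_s(2-\lambda_s)A_s=\frac2\epsilon\big(A_s-A_{s+1}+\eta_s^2\sigma_0^2\big).$$
Suppose that $\lambda_s\le2-\epsilon$ for all $s\in(t',t]$. By Step 1, $\sum_{t'<s\le t}\|\Delta_s\|^2\to0$ as $t'\to\infty$, uniformly in $t$. Since $b_{s-1}^2/b_s^2=1-\|\Delta_s\|^2/\eta^2$, it follows that $b_{t'}/b_t\to1$, again uniformly in $t$.

Because $b_t\to\infty$, there must be infinitely many times with $\lambda_s>2-\epsilon$. For large $t$, let $t'\le t$ be the last of them. By (14), $u_t\ge u_{t'}-1$. Therefore
$$\lambda_t=\lambda_{t'}\,\frac{b_{t'}}{b_t}\Big(\frac{u_t}{u_{t'}}\Big)^m\ge(2-\epsilon)(1-o(1)).$$
Together with (20), this proves $\lambda_t\to2$.

**Step 3: the gradient diverges.** Put $Y_t=\|\nabla_vF(w_t)\|^2=H_t^2A_t$. By (9) and Step 2,
$$Y_{t+1}=\frac{H_{t+1}^2}{H_t^2}\Big((1-\lambda_t)^2Y_t+\lambda_t^2\sigma_0^2\Big)=(1+o(1))Y_t+4\sigma_0^2+o(1).$$
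For each $\epsilon\in(0,1)$, we therefore have $Y_{t+1}\ge(1-\epsilon)Y_t+3\sigma_0^2$ for all large $t$. Hence $\liminf Y_t\ge3\sigma_0^2/\epsilon$, and so $Y_t\to\infty$. The sequence $Y_t$ is deterministic and positive, so its infimum is positive.

Finally, the $v$-block of $\nabla^2F(w_t)$ equals $H_tI$. All other entries are $O(u_t^2+u_t^{m-1})=o(H_t)$. Thus
$$\eta_t\,\lambda_{\max}(\nabla^2F(w_t))=(1+o(1))\lambda_t\to2.$$
This proves part 1 and completes the proof of Theorem 14. ∎
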